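# Incremental Expectation Maximization without Lipschitz conditions: a near-optimal number of passes for latent Gaussian models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity bounds of Fast Incremental EM and its successors require global Lipschitz and spectral conditions, and iterates that stay in the domain of the M step. These conditions already fail for a Gaussian model with unknown variance, where the available guarantee is the $O(n/\epsilon)$ E steps of batch EM on $n$ examples. We assume instead that each penalized likelihood is bounded and that the complete-data Fisher information is locally stable. This covers latent Gaussian models with bounded observation kernels, and Gaussian mixtures with a conjugate penalty of fixed strength, both with unknown covariances. We give an incremental EM algorithm which uses the likelihood values returned by the E steps, keeps its iterates feasible, and certifies $\epsilon$-stationarity in the Kullback–Leibler sense after $O(n/\sqrt\epsilon+\sqrt n/\epsilon)$ E steps in expectation. The constant depends only on the initial objective value and on the stability radius. We then prove that, for $\epsilon\ge1/n$, this rate is optimal for latent Gaussian models up to a factor $\log^2n$. The lower bound holds for all randomized algorithms whose E steps have any fixed polynomial precision, in a dimension that grows with $1/\epsilon$.

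**Keywords:** Incremental Expectation Maximization · Variance reduction · Finite-sum optimization · Self-concordance · Oracle complexity.

## 1 Introduction

The Expectation Maximization (EM) algorithm of Dempster et al. (1977) minimizes the negative log-likelihood of a latent variable model. With $n$ independent examples, one iteration computes $n$ conditional expectations; we call each of them an *E step*. Incremental algorithms, which go back to Neal and Hinton (1998), update the parameter after only a few E steps. This paper is concerned with how much can be saved in this way.

Variance reduction was brought to EM by Chen et al. (2018) and Karimi et al. (2019). Fast Incremental EM (FIEM) reaches an $\epsilon$-stationary point after $O(n+n^{2/3}/\epsilon)$ E steps (Karimi et al., 2019; Fort et al., 2021), and SPIDER-EM after $O(n+\sqrt n/\epsilon)$ (Fort et al., 2020). The manuscript *Perturbed FIEM*, which is our starting point, allows inexact E steps, as do Fort and Moulines (2023).

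These results ask the E step to be globally Lipschitz and the Jacobian of the M step to have its spectrum in a fixed interval $[v_{\min},v_{\max}]\subset(0,\infty)$. They also need the iterates to remain in the domain of the M step, which is either assumed or enforced by a proximal step. For a centered Gaussian variable with unknown precision, the M step is $s\mapsto-1/(2s)$ on $(-\infty,0)$. The spectral condition fails, and a control variate can push the statistic out of the domain.

Kunstner et al. (2021) showed that batch EM needs no such smoothness condition. If stationarity is measured by a Kullback–Leibler divergence and $\Delta$ is the initial optimality gap, then $n\Delta/\epsilon$ E steps suffice. Variance reduction in a Bregman geometry is studied by Zhang (2024) under two-sided relative smoothness. For EM, that condition requires the posterior covariance of the sufficient statistics to be at most a fixed multiple of the prior one. This is false even for $X\sim\mathcal N(m,\sigma^2)$ observed through the event $\{|X|\ge1\}$: take $m=0$ and $\sigma\to0$.

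Our first contribution is an algorithm which needs
$$
O\Big(\big(1+\Delta/\sqrt\epsilon\big)\big(n+(1+\Delta)\sqrt{n/\epsilon}\big)\Big)
$$
E steps in expectation, when the penalized likelihoods are bounded and the complete-data Fisher information is stable on ellipsoids of a fixed radius (Theorem 3). Two observations replace the Lipschitz condition.

- The loss of an example bounds its posterior standard deviation. We therefore visit each example at a rate proportional to one plus its loss.
- The variance created by these visits is bounded by the slack in the Jensen inequality behind EM. This slack is itself part of the decrease of the objective.

If only the averaged objective is bounded from below and the E steps are exact, the same rate holds up to a factor $\sqrt q\log n$, where $q$ is the dimension (Theorem 4).

Our second contribution is a matching lower bound (Theorem 5). For a latent Gaussian vector with unknown variances, with $\epsilon\ge1/n$ and $\sqrt\epsilon\log^2n\lesssim\Delta\le1$, every algorithm based on E steps of polynomial precision needs $\Omega(n\Delta/(\sqrt\epsilon\log^2n))$ of them in a suitable dimension. Hence, up to logarithms, the optimal number of passes over the data is $\Delta/\sqrt\epsilon$, against $\Delta/\epsilon$ for batch EM. In particular, no algorithm can extend the FIEM or SPIDER-EM bounds to these models with dimension-free constants.

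Several tools are borrowed. The path-integrated estimator is due to Nguyen et al. (2017) and Fang et al. (2018). Bounding a variance by a Bregman divergence is classical for convex sums (Johnson and Zhang, 2013). Zhang (2024) confines each epoch to a region where the geometry is well conditioned. Uneven treatment of the examples appears in lazy EM (Thiesson et al., 2001) and in coresets for mixtures (Lucic et al., 2018). Our hard instance contains a gated chain in the spirit of Carmon et al. (2020). The finite-sum lower bounds of Fang et al. (2018) and Peng et al. (2026) concern smooth components, for which the term $n/\sqrt\epsilon$ does not arise.

The algorithm is described in Section 2, the results are stated in Section 3, and the proofs are in Section 4.

**Notations.** $[n]=\{1,\dots,n\}$. The Bregman divergence of $\varphi$ is $D_\varphi(x,y)=\varphi(x)-\varphi(y)-\langle\nabla\varphi(y),x-y\rangle$. Unless stated otherwise, $c$ and $C$ are positive numerical constants which may change from line to line.

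## 2 Incremental EM with loss-adapted periods

### 2.1 The model

We consider
$$
F=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\Psi-A_i,\qquad A_i(\theta)=\log\int e^{\langle s_i(z),\theta\rangle}\mu_i(\mathrm dz).
$$
The function $\Psi$ is known. It is the complete-data log-partition function, plus a possible penalty.

**H1.** *$\Theta\subseteq\mathbb R^q$ is open and convex, and $\Psi$ is $C^2$ on $\Theta$ with $\nabla^2\Psi\succ0$. For each $i$, $\mu_i$ is a $\sigma$-finite measure, $s_i$ is measurable, and $A_i$ is finite on $\Theta$.*

Let $\mathbb E_{i,\theta}$ be the expectation under the posterior $e^{\langle s_i,\theta\rangle-A_i(\theta)}\mathrm d\mu_i$. Then $\bar s_i(\theta)=\mathbb E_{i,\theta}[s_i]=\nabla A_i(\theta)$, and $\nabla^2A_i(\theta)$ is the posterior covariance of $s_i$. Set $\bar s=n^{-1}\sum_i\bar s_i$.

The M step $\mathsf T(s)$ is the minimizer of $\Psi-\langle s,\cdot\rangle$ on $\Theta$, when it exists. Stationarity is measured by the largest possible decrease of the EM surrogate:
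$$
\mathcal G(\theta)=\sup_{\theta'\in\Theta}\big\{\Psi(\theta)-\Psi(\theta')-\langle\bar s(\theta),\theta-\theta'\rangle\big\}.
$$
This is the criterion of Kunstner et al. (2021). Without a penalty, it is the Kullback–Leibler divergence between the complete-data laws at $\mathsf T\circ\bar s(\theta)$ and at $\theta$. Under the spectral condition of Fort et al. (2021), $2\mathcal G(\mathsf T(s))$ lies between $v_{\min}$ and $v_{\max}$ times their criterion $\|\bar s\circ\mathsf T(s)-s\|^2$, so the scales of $\epsilon$ agree.

**H2.** *$f_i\ge0$ on $\Theta$ for all $i\in[n]$.*

After rescaling $\mu_i$, this says that each penalized likelihood has a known upper bound. For $a\in\Theta$, write $\|u\|_a^2=u^T\nabla^2\Psi(a)u$. Denote by $\|\cdot\|_{a,*}$ the dual norm, and set $\mathbb B(a,\rho)=\{\theta:\|\theta-a\|_a\le\rho\}$.

**H3.** *There exist $r\in(0,1]$ and $\Theta_\star\subseteq\Theta$ such that, for all $a\in\Theta_\star$, $\mathbb B(a,3r)\subset\Theta$ and*
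$$
\tfrac12\nabla^2\Psi(a)\preceq\nabla^2\Psi(\theta)\preceq2\nabla^2\Psi(a),\qquad\theta\in\mathbb B(a,3r).
$$
*There is a map $\Pi:\Theta\to\Theta_\star$ with $F\circ\Pi\le F$, computable with at most $n$ E steps and one M step.*

In our examples, $\Pi$ is the identity or one iteration of batch EM. The E steps may be perturbed, and the errors may be biased.

**H4.** *An E step at $(i,\theta)$ returns $(\tilde f_i(\theta),\tilde s_i(\theta))$, where these measurable functions satisfy*
$$
|\tilde f_i(\theta)-f_i(\theta)|\le\eta\,(1+f_i(\theta)),\qquad\|\tilde s_i(\theta)-\bar s_i(\theta)\|_{\theta,*}\le\eta\,(1+f_i(\theta)).
$$

The case $\eta=0$ is the exact E step, in which $f_i(\theta)$ comes from the normalizing constant of the posterior. We write $\tilde F$ and $\tilde s$ for the averages over $i$.

### 2.2 Two Gaussian examples

In a *latent Gaussian model*, example $i$ has a latent vector $X\sim\mathcal N(m,\Sigma)$ in $\mathbb R^d$. Its observation has conditional likelihood $g_i(X)\in[0,1]$, where $g_i$ is not almost everywhere zero. Thus $f_i(\theta)=-\log\mathbb E_\theta[g_i(X)]$, where $\theta$ is the natural parameter. It may be restricted to a linear subspace, as for centered or diagonal models. Censored data and binary-response models with Gaussian individual parameters are of this form.

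In a *penalized Gaussian mixture*, the parameters are the weights $\pi_l$, the means $m_l$ and the covariances $\Sigma_l$ of $p$ components. For some $\alpha\in(0,1/p]$, we add the conjugate penalty
$$
-\alpha\sum_{l=1}^p\mathbb E\log\{\pi_l\,\mathcal N(Y_0;m_l,\Sigma_l)\},\qquad Y_0\sim\mathcal N(0,\mathrm I_d).
$$

**Proposition 1.** *(i) Latent Gaussian models satisfy H1–H3 with $r=1/50$, $\Theta_\star=\Theta$ and $\Pi$ the identity.*

*(ii) Penalized Gaussian mixtures with exact E steps satisfy H1–H3 with $r=c\sqrt\alpha$ and $\Pi=\mathsf T\circ\bar s$, after adding to each $f_i$ an explicit constant depending only on $(d,p,\alpha)$.*

No bound on the data, the means or the eigenvalues of the covariances is required.

### 2.3 Description of the algorithm

As in FIEM, one statistic $\mathsf S_{k,i}$ is stored per example. Here each example has its own period $m_i$.

> **Algorithm 1: one epoch**
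>
> **Data:** $a\in\Theta_\star$, a radius $\rho$, weights $w_1,\dots,w_n>0$, a tolerance $\epsilon$.
>
> **Result:** the point $\theta^K$, and a candidate $\theta^J$ which is accepted or rejected.
>
> 1. Set $K=\lfloor\rho/\sqrt\epsilon\rfloor$, $m_i=\lceil\rho\sqrt n/(64w_i)\rceil$, $\theta^0=a$, $\widehat S^0=\nabla\Psi(a)$ and $\mathsf S_{0,i}=\tilde s_i(a)$.
> 2. **For** $k=0,\dots,K-1$:
>    - Set $h_k=n^{-1}\sum_i\mathsf S_{k,i}-\widehat S^k$.
>    - Set $\gamma_k=\min\{1/8,\ \rho/(4\|h_k\|_{a,*})\}$ if $\theta^k\in\mathbb B(a,\rho)$, and $\gamma_k=0$ otherwise.
>    - Set $\widehat S^{k+1}=\widehat S^k+\gamma_kh_k$ and $\theta^{k+1}=\mathsf T(\widehat S^{k+1})$.
>    - For each $i$, if $m_i$ divides $k+1$, set $\mathsf S_{k+1,i}=\tilde s_i(\theta^{k+1})$. Otherwise draw an independent $\xi_{k,i}\sim\mathrm{Bernoulli}(1/m_i)$ and set $\mathsf S_{k+1,i}=\mathsf S_{k,i}+m_i\xi_{k,i}\{\tilde s_i(\theta^{k+1})-\tilde s_i(\theta^k)\}$.
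> 3. Draw $J$ uniformly in $\{0,\dots,K-1\}$. Accept $\theta^J$ if $\|\tilde s(\theta^J)-\widehat S^J\|_{a,*}\le\sqrt\epsilon/2$.

An example with $\xi_{k,i}=0$ costs nothing, since the visiting times can be drawn in advance as geometric variables.

> **Algorithm 2: loss-adapted incremental EM**
>
> **Data:** $\theta_{\rm init}\in\Theta$, $r$, $\epsilon$.
>
> **Result:** a parameter $\hat\theta$.
>
> Set $a_0=\Pi(\theta_{\rm init})$. **For** $t=0,1,\dots$:
>
> 1. Run Algorithm 1 with $a=a_t$, $\rho=r$ and $w_i=1+\tilde f_i(a_t)$.
> 2. Set $a'=\Pi(\theta^K)$. Set $a_{t+1}=a'$ if $\tilde F(a')\le\tilde F(a_t)$, and $a_{t+1}=a_t$ otherwise.
> 3. If the candidate was accepted, return $\hat\theta=\theta^J$.

## 3 Nonasymptotic bounds

### 3.1 A general result

The following statement describes one epoch for general weights. Write $\bar w=n^{-1}\sum_iw_i$.

**Proposition 2.** *Assume H1 and H3. Let $a\in\Theta_\star$, $0<4\sqrt\epsilon\le\rho\le r$ and $w_i\ge1/2$. Suppose that $48\eta\bar w\le\sqrt\epsilon$ and that*
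$$
\|\tilde s_i-\bar s_i\|_{a,*}\le12\eta w_i\quad\text{on }\mathbb B(a,2\rho),\qquad i\in[n].\tag{1}
$$

*(i) All the M steps of Algorithm 1 exist, its iterates lie in $\mathbb B(a,3\rho/2)$, and an accepted candidate satisfies $\mathcal G(\theta^J)\le\epsilon$.*

*(ii) If in addition*
$$
\nabla^2A_i\preceq(16w_i/\rho)^2\,\nabla^2\Psi(a)\quad\text{on }\mathbb B(a,2\rho),\qquad i\in[n],\tag{2}
$$
*then*
$$
\mathbb E[F(a)-F(\theta^K)]\ge2^{-13}K\epsilon\;\mathbb P(\theta^J\text{ is rejected})-600K\eta^2\bar w^2.
$$

### 3.2 Complexity for specific weights

Under H2, the weights of Algorithm 2 satisfy (1) and (2). This gives our first main result.

**Theorem 3.** *Assume H1–H4 and $F(\theta_{\rm init})\le\Delta$. Let $0<\epsilon\le r^2/16$ and $\eta\le10^{-6}r\sqrt\epsilon/(1+\Delta)$. Almost surely, Algorithm 2 is well defined, stops, and returns $\hat\theta$ with $\mathcal G(\hat\theta)\le\epsilon$. Its expected number of E steps is at most*
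$$
C\Big(1+\frac{\Delta}{r\sqrt\epsilon}\Big)\Big(n+(1+\Delta)\sqrt{\frac n\epsilon}\Big),
$$
*and its expected number of M steps is at most $C(r/\sqrt\epsilon+\Delta/\epsilon)$.*

The algorithm does not need to know $\Delta$. Its guarantee holds on every run, rather than on average over a random termination time.

H2 can be weakened to the condition used for batch EM, at the price of a dimension factor. In each epoch, draw $U_1,\dots,U_M$ independently and uniformly on the sphere of radius $3r$ for the norm $\|\cdot\|_a$, with $M=\lceil6\log(2n)\rceil$. Then use
$$
\rho=\frac r{2\sqrt q},\qquad w_i=1+\sum_{l=1}^M\{A_i(a+U_l)+A_i(a-U_l)-2A_i(a)\}.\tag{3}
$$

**Theorem 4.** *Assume H1, H3, exact E steps, $F\ge0$ and $F(\theta_{\rm init})\le\Delta$. Let $0<\epsilon\le r^2/(64q)$. Algorithm 2 with the choice (3) almost surely returns $\hat\theta$ with $\mathcal G(\hat\theta)\le\epsilon$. Its expected number of E steps is at most*
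$$
C\log(2n)\Big(1+\frac{\sqrt q\,\Delta}{r\sqrt\epsilon}\Big)\Big(n+(1+\Delta)\sqrt{\frac n\epsilon}\Big).
$$

### 3.3 A lower bound

Fix $\nu\ge1$. For the lower bound we grant the algorithm more than H4. A *call* specifies an example $i$, any $\theta\in\Theta$ and any point $x$. It returns:

- an E step at $(i,\theta)$ satisfying H4 with $\eta=n^{-\nu}$;
- $\lfloor n^\nu\rfloor$ independent exact draws from the posterior of example $i$ at $\theta$;
- the value $g_i(x)$.

The algorithm may be adaptive and randomized. Its memory and its other computations are unrestricted.

**Theorem 5.** *There exist $c_\nu,C_\nu>0$ with the following property. Let $n\ge C_\nu$, $\epsilon\ge1/n$ and $C_\nu\sqrt\epsilon\log^2n\le\Delta\le1$. There is a dimension $q\le\Delta/\sqrt\epsilon$ such that, for every algorithm making at most*
$$
c_\nu\,\frac{n\Delta}{\sqrt\epsilon\,\log^2n}
$$
*calls, one can find a latent Gaussian model with $X\sim\mathcal N(0,\mathrm{diag}(\theta)^{-1})$, $\theta\in(0,\infty)^q$, and E steps satisfying H4 with $\eta=n^{-\nu}$, for which*
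$$
F(1,\dots,1)\le\Delta\qquad\text{and}\qquad\mathbb P\big(\mathcal G(\hat\theta)\le\epsilon\big)\le1/4.
$$

By truncation and Markov's inequality, the same order bounds the expected cost of any algorithm that always succeeds. Since $\sqrt{n/\epsilon}\le n$ when $\epsilon\ge1/n$, Proposition 1 and Theorems 3 and 5 give the following.

**Corollary 6.** *In the range of Theorem 5, with $C_\nu$ large enough, consider latent Gaussian models of arbitrary dimension with $F(\theta_{\rm init})\le\Delta$ and E steps of precision $n^{-\nu}$. The minimax expected number of E steps needed to return a point with $\mathcal G\le\epsilon$ lies between*
$$
c_\nu\frac{n\Delta}{\sqrt\epsilon\log^2n}\qquad\text{and}\qquad C\frac{n\Delta}{\sqrt\epsilon}.
$$

Take $\Delta=1$ and, as in *Perturbed FIEM*, a tolerance of order $n^{-u}$. For $u\in(0,1]$ the complexity is $n^{1+u/2+o(1)}$. It exceeds the SPIDER-EM rate by a power of $n$ for every $u<1$, and the FIEM rate for $u<2/3$. At the statistical resolution $u=1$ it is $n^{3/2+o(1)}$. This matches the SPIDER-EM rate without its Lipschitz and spectral assumptions, and improves on the $n^{5/3}$ of FIEM.

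Batch EM does need order $n\Delta/\epsilon$ E steps in this class. Take $q=1$ and $\theta_{\rm init}=1$. Give a fraction $\kappa\in[5\sqrt\epsilon,6\sqrt\epsilon]$ of the examples the kernel $e^{-\theta_\star x^2/2}$, with $\theta_\star=e^{\Delta/\kappa}$, and give the others the kernel $1$. Then $F(1)\le\Delta$, and EM divides $\theta$ by $1-\kappa\theta_\star/(\theta+\theta_\star)$ at each iteration. It needs at least $\Delta/(2\kappa^2)$ iterations to reach $\theta_\star$, and until then $\mathcal G\ge\kappa^2/16>\epsilon$.

We do not claim optimality for $\epsilon<1/n$, in fixed dimension, for E steps of infinite precision, or in the dependence on $r$. For mixtures we prove only the upper bound. The upper bounds count E steps, not the Monte Carlo draws that may be spent inside them.

## 4 Proofs

### 4.1 Proof of Proposition 1

(i) H1 and H2 are immediate. For a direction $v$, the centered variable $Y=\langle v,s(X)-\nabla\Psi(\theta)\rangle$ is a polynomial of degree at most two in a Gaussian vector. Gaussian hypercontractivity gives $\|Y\|_{L^3}\le2\|Y\|_{L^2}$ (Janson, 1997, Chapter 5). Hence
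$$
|\nabla^3\Psi(\theta)[v,v,v]|=|\mathbb EY^3|\le8\|v\|_\theta^3.
$$
Thus the closed convex function $\Psi$ is self-concordant. By Nesterov (2018, Section 5.1), if $\|u\|_a=\delta<1/4$, then $a+u\in\Theta$ and
$$
(1-4\delta)^2\nabla^2\Psi(a)\preceq\nabla^2\Psi(a+u)\preceq(1-4\delta)^{-2}\nabla^2\Psi(a).\tag{4}
$$
Taking $\delta\le3/50$ gives H3.

(ii) Let $\psi$ be the log-partition function of the pair (label, observation), in a minimal parametrization with statistic $s$. Then $\Psi$ is $(1+p\alpha)\psi$ plus an affine function, and H1 holds.

Put $x_l=\frac12\log\det(2\pi\Sigma_l)$. The mixture density is at most $\max_le^{-x_l}$, so
$$
f_i\ge\sum_l\big\{\min(x_l,0)+\alpha x_l+\tfrac\alpha2\operatorname{Tr}\Sigma_l^{-1}\big\}.
$$
For $\beta\in\{\alpha,1+\alpha\}$, the function $\beta x_l+\frac\alpha2\operatorname{Tr}\Sigma_l^{-1}$ is minimal at $\Sigma_l=(\alpha/\beta)\mathrm I_d$. This gives H2 after an explicit shift.

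An EM iteration matches the moments of the weighted data, completed by a mass $\alpha$ of $Y_0$ in each component. It is therefore well defined and takes values in $\Theta_\star=\{\min_l\pi_l\ge\alpha/2\}$.

Let $a\in\Theta_\star$ and $\|u\|_a\le\delta\sqrt{\alpha/2}$, with $\delta$ small. By the law of total variance, given any label, $\langle u,s\rangle$ has variance at most $\delta^2$ and a mean within $\delta$ of its overall mean. Apply (4) to each component. We get $a+u\in\Theta$, and passing from $a$ to $a+u$ has the following effects, for any $v$:

- each $\pi_l$ is multiplied by $1+O(\delta)$;
- the conditional variance $\sigma_l^2$ of $\langle v,s\rangle$ given label $l$ is multiplied by $1+O(\delta)$;
- its conditional mean $e_l$ moves by $O(\delta\sigma_l)$.

The constants are numerical. Therefore
$$
v^T\nabla^2\psi\,v=\min_x\sum_l\pi_l\{\sigma_l^2+(e_l-x)^2\}
$$
is multiplied by $1+O(\delta)$. A small numerical $\delta$ gives H3. ∎

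### 4.2 Proof of Proposition 2

We drop the index $a$ from the norms and set $d_k=\theta^{k+1}-\theta^k$.

**Step 1: the M steps.** Let $\theta\in\mathbb B(a,\rho)$ and $\|y\|_*\le\rho/4$. By H3, for $\|u\|\le\rho$,
$$
D_\Psi(\theta+u,\theta)-\langle y,u\rangle\ge\|u\|^2/4-\|y\|_*\|u\|.\tag{5}
$$
The left side is strictly convex in $u$, vanishes at $0$, and is nonnegative when $\|u\|=\rho$. It therefore has a global minimizer $d$ with $\|d\|<\rho$. Hence $\mathsf T(\nabla\Psi(\theta)+y)=\theta+d$ and $\nabla\Psi(\theta+d)-\nabla\Psi(\theta)=y$.

Apply this with $y=\gamma_kh_k$ when $\gamma_k>0$; if $\gamma_k=0$, then $d_k=0$. By induction $\widehat S^k=\nabla\Psi(\theta^k)$, and H3 yields
$$
\gamma_k\langle h_k,d_k\rangle\ge\tfrac12\|d_k\|^2,\qquad\tfrac12\gamma_k\|h_k\|_*\le\|d_k\|\le2\gamma_k\|h_k\|_*\le\rho/2.\tag{6}
$$
The iterates are frozen once they leave $\mathbb B(a,\rho)$, so they remain in $\mathbb B(a,3\rho/2)$.

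**Step 2: the test.** If $\theta=\theta^J$ is accepted, then (1) gives $\|\nabla F(\theta)\|_*\le\sqrt\epsilon\le\rho/4$. Inequality (5) also holds at this point, with $y=-\nabla F(\theta)$, and the infimum of its left side is $-\mathcal G(\theta)$. As in Step 1, it is attained with $\|u\|<\rho$, where the right side is at least $-\|y\|_*^2$. Thus $\mathcal G(\theta)\le\epsilon$, which proves (i).

**Step 3: descent.** Set
$$
e_k=\frac1n\sum_i\mathsf S_{k,i}-\bar s(\theta^k),\qquad D_{k,i}=D_{A_i}(\theta^{k+1},\theta^k),\qquad D_k=\frac1n\sum_iD_{k,i}.
$$
Here $D_{k,i}$ is the Kullback–Leibler divergence between two successive posteriors, that is, the slack in Jensen's inequality. Since $\nabla F(\theta^k)=e_k-h_k$,
$$
F(\theta^k)-F(\theta^{k+1})=\langle h_k-e_k,d_k\rangle-D_\Psi(\theta^{k+1},\theta^k)+D_k.
$$
By (6), $\langle h_k,d_k\rangle\ge4\|d_k\|^2$. By H3, $D_\Psi(\theta^{k+1},\theta^k)\le\|d_k\|^2$. Young's inequality then gives
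$$
F(\theta^k)-F(\theta^{k+1})\ge2\|d_k\|^2+D_k-\tfrac14\|e_k\|_*^2.\tag{7}
$$

**Step 4: the slack controls the variance.** Let $\lambda=16w_i/\rho$ and $\delta=\bar s_i(\theta^{k+1})-\bar s_i(\theta^k)$. By (2), $\|\delta\|_*\le\lambda^2\|d_k\|$. Hence the point $x=\theta^{k+1}-\lambda^{-2}\nabla^2\Psi(a)^{-1}\delta$ lies in $\mathbb B(a,2\rho)$. Convexity of $A_i$ and (2) give
$$
0\le D_{A_i}(x,\theta^k)\le D_{k,i}-\|\delta\|_*^2/(2\lambda^2).
$$
Together with (1), this shows that $\tilde\delta_{k,i}=\tilde s_i(\theta^{k+1})-\tilde s_i(\theta^k)$ satisfies
$$
\|\tilde\delta_{k,i}\|_*^2\le1024\,w_i^2\rho^{-2}D_{k,i}+1152\,\eta^2w_i^2.\tag{8}
$$
By construction,
$$
\mathsf S_{k,i}-\tilde s_i(\theta^k)=\sum_{j=m_i\lfloor k/m_i\rfloor}^{k-1}(m_i\xi_{j,i}-1)\,\tilde\delta_{j,i}.
$$
The vector $\tilde\delta_{j,i}$ is determined before the variables $\xi_{j,\cdot}$ are drawn. The summands for distinct pairs $(j,i)$ are therefore orthogonal in $L^2$. Each has second moment $(m_i-1)\mathbb E\|\tilde\delta_{j,i}\|_*^2$ and occurs for at most $m_i-1$ values of $k$. Since $(m_i-1)^2\le\rho^2n/(4096w_i^2)$, (8) yields
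$$
\sum_{k<K}\mathbb E\Big\|\frac1n\sum_i\mathsf S_{k,i}-\tilde s(\theta^k)\Big\|_*^2\le\sum_i\frac{(m_i-1)^2}{n^2}\sum_{j<K}\mathbb E\|\tilde\delta_{j,i}\|_*^2\le\frac14\sum_{k<K}\mathbb ED_k+K\eta^2.
$$
Using (1) and $\bar w\ge1/2$, we obtain
$$
\sum_{k<K}\mathbb E\|e_k\|_*^2\le\frac12\sum_{k<K}\mathbb ED_k+300K\eta^2\bar w^2.
$$
Summing (7) over $k$ and inserting this bound gives
$$
\mathbb E[F(a)-F(\theta^K)]\ge\mathbb E[\Xi]-600K\eta^2\bar w^2,\qquad\Xi=\sum_{k<K}\big(2\|d_k\|^2+\|e_k\|_*^2\big).\tag{9}
$$

**Step 5: conclusion.** If some $\theta^k$ with $k<K$ is outside $\mathbb B(a,\rho)$, the Cauchy–Schwarz inequality gives $\Xi\ge\rho^2/K\ge K\epsilon$.

Otherwise, let $k$ be an index at which the test would fail. By (1), $\|h_k-e_k\|_*\ge\sqrt\epsilon/4$. So either $\|e_k\|_*\ge\sqrt\epsilon/8$, or $\|h_k\|_*\ge\sqrt\epsilon/8$ and then $\|d_k\|\ge\sqrt\epsilon/128$ by (6).

In all cases, $\Xi$ is at least $2^{-13}\epsilon$ times the number of indices at which the test would fail. Since $J$ is uniform and independent of the path, (9) proves (ii). ∎

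### 4.3 Proof of Theorem 3

The function $x\mapsto\cosh\sqrt x$ is convex on $[0,\infty)$. Hence, for a real random variable $Y$ and $w\ge1$,
$$
\mathbb Ee^{Y}\le e^w\ \text{ and }\ \mathbb Ee^{-Y}\le e^w\quad\Longrightarrow\quad\mathbb EY^2\le(w+\log2)^2\le4w^2.\tag{10}
$$

**Lemma 7.** *Assume H1–H3. For $a\in\Theta_\star$, $\theta\in\mathbb B(a,2r)$ and $\|v\|_a=1$,*
$$
\mathbb E_{i,\theta}\langle s_i-\nabla\Psi(\theta),v\rangle^2\le4r^{-2}(1+f_i(\theta))^2,\qquad1+f_i(\theta)\le e^2(1+f_i(a)).
$$

*Proof.* Let $Y=r\langle s_i-\nabla\Psi(\theta),v\rangle$. By H2 and H3,
$$
\log\mathbb E_{i,\theta}e^{\pm Y}=f_i(\theta)-f_i(\theta\pm rv)+D_\Psi(\theta\pm rv,\theta)\le f_i(\theta)+1.
$$
The first claim follows from (10). Jensen's inequality also gives $r|\langle\nabla f_i(\theta),v\rangle|=|\mathbb E_{i,\theta}Y|\le1+f_i(\theta)$. Thus $\log(1+f_i)$ is $r^{-1}$-Lipschitz on $\mathbb B(a,2r)$, which proves the second claim. ∎

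Consider epoch $t$. By H4, $w_i\ge(1-\eta)(1+f_i(a_t))$. Lemma 7 then gives $1+f_i\le8w_i$ on $\mathbb B(a_t,2r)$, and (2) follows. Since $\|\cdot\|_{a_t,*}\le\sqrt2\|\cdot\|_{\theta,*}$ on this ball, (1) holds as well.

The sequence $\tilde F(a_t)$ is nonincreasing and lies in $[-\eta,\Delta+\eta(1+\Delta)]$. Hence $\bar w\le2(1+\Delta)$ and $1+F(a_t)\le3(1+\Delta)$. In particular $48\eta\bar w\le\sqrt\epsilon$, so Proposition 2 applies.

Next,
$$
\tilde F(a_t)-\tilde F(a_{t+1})\ge F(a_t)-F(\theta^K)-6\eta(1+\Delta).
$$
This is clear if $F(\theta^K)\ge F(a_t)$, because the left side is nonnegative. Otherwise $F(a')\le F(\theta^K)<F(a_t)$, and the errors on $F(a_t)$ and $F(a')$ are both at most $3\eta(1+\Delta)$.

Let $\mathcal F_t$ be the past at the start of epoch $t$, and let $p_t$ be the conditional probability that this epoch accepts its candidate. Since $K\epsilon\ge r\sqrt\epsilon/2$, the condition on $\eta$ gives $600K\eta^2\bar w^2+6\eta(1+\Delta)\le2^{-14}K\epsilon$. Therefore
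$$
\mathbb E[\tilde F(a_t)-\tilde F(a_{t+1})\mid\mathcal F_t]\ge2^{-14}K\epsilon\,(1-2p_t).\tag{11}
$$
Let $N$ be the number of epochs. At most one epoch accepts, so $\mathbb E\sum_{t<N}p_t\le1$. Sum (11) over $t<\min(N,m)$ and let $m\to\infty$. This gives
$$
\mathbb EN\le3+2^{15}\,\Delta/(\rho\sqrt\epsilon),\tag{12}
$$
with $\rho=r$.

An epoch uses at most $K+1$ M steps. Given its weights, its expected number of E steps is at most
$$
4n+3K\sum_i m_i^{-1}\le4n+192\,\bar w\sqrt{n/\epsilon}.\tag{13}
$$
Since $\{N>t\}\in\mathcal F_t$, the bounds (12) and (13) multiply, and the theorem follows. ∎

### 4.4 Proof of Theorem 4

The weights (3) are at least $1$ and cost $2Mn$ additional E steps. By H3 and $F\ge0$, the average over $i$ of each term of the sum in (3) is at most $18r^2+2F(a)$. Hence $\bar w\le1+M(18+2\Delta)$.

Fix $i$ and let $\varphi(u)=D_{A_i}(a+u,a)$. This function is convex and nonnegative, and the $l$-th term in (3) equals $\varphi(U_l)+\varphi(-U_l)$. Let $u_\star$ maximize $\varphi$ on $\{\|u\|_a\le3\rho\}$, and let $y=\nabla\varphi(u_\star)$.

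If $|\langle y,U_l\rangle|\ge3\rho\|y\|_{a,*}$, the tangent inequality at $u_\star$ gives $\max_\pm\varphi(\pm U_l)\ge\varphi(u_\star)$. A coordinate of a uniform unit vector has second moment $1/q$ and fourth moment at most $3/q^2$. By the Paley–Zygmund inequality, this event has probability at least $3/16$. So, with probability at least $1-n(13/16)^M\ge1/2$, we have $w_i\ge\varphi(u_\star)$ simultaneously for all $i$.

On that event, take $\theta=a+u\in\mathbb B(a,2\rho)$, $\|v\|_a=1$ and $Y=\rho\langle s_i-\bar s_i(a),v\rangle$. Then
$$
\log\mathbb E_{i,\theta}e^{\pm Y}=\varphi(u\pm\rho v)-\varphi(u)\le w_i,
$$
and (10) gives (2).

Proposition 2(i) holds for any outcome of the $U_l$, and $F(a_t)$ never increases. By Proposition 2(ii), the conditional expected decrease in epoch $t$ is at least $2^{-13}K\epsilon(1/2-p_t)$. This is (11), and (12) and (13) conclude the proof. ∎

### 4.5 Proof of Theorem 5

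We build models in which every stationary point encodes a hidden string of signs. Each block of the string is held by a single example, which can be recognized only after the previous block has been learned. Throughout, $C_\nu$ is large enough.

#### 4.5.1 The instances

Set
$$
W=10\log n,\qquad\kappa=16\sqrt\epsilon,\qquad\ell=\lceil(2\nu+6)\log_2n\rceil,\qquad B=\Big\lfloor\frac\Delta{40\kappa W\ell}\Big\rfloor,
$$
and let $L=B\ell$ and $q=2L$. Then $B\ge10$ and $q\le\Delta/\sqrt\epsilon\le n$. The coordinates are indexed by $j=(t,\pm)$, where $t\in[L]$ is called the level.

We have $\Psi(\theta)=-\frac12\sum_j\log\theta_j$ and $s_i(x)=(-x_j^2/2)_j$. Write $X_j=Z_j/\sqrt{\theta_j}$ with $Z$ standard Gaussian, and set
$$
u_j=\tfrac12\log\theta_j,\qquad\zeta_j=-\log|Z_j|,\qquad V_j=-\log|X_j|=u_j+\zeta_j.
$$
The density of $\zeta_j$ is at most $Ce^{-|x|}$, and $\mathbb P(\zeta_j>x)\le e^{-x}$. We define the kernels $g_i$ as functions of $v$, and set them to zero on the null set where some $x_j=0$.

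*Guides.* Let $n_0=\lfloor n/2\rfloor$. Every example $i>n_0$ has $g_i=e^{-\kappa U}$, where
$$
U(v)=9Wq+\sum_j|v_j|-2\sum_{t=1}^L\Gamma_t(v)\{\chi(v_{t,+})+\chi(v_{t,-})\},\qquad\Gamma_t(v)=\prod_{s<t}\omega\big(\max(v_{s,+},v_{s,-})\big).
$$
Here $\chi(x)=\min(\max(x,0),9W)$. The function $\omega$ equals $0$ below $6W$, equals $1$ above $7W$, and is affine in between. We have $0\le U\le9Wq+\sum_j|v_j|$. For $j$ of level $t$, almost everywhere,
$$
\partial_jU=\operatorname{sign}(v_j)-2\Gamma_t\mathbf 1_{\{0<v_j<9W\}}-2\sum_{t'>t}\partial_j\Gamma_{t'}\,\{\chi(v_{t',+})+\chi(v_{t',-})\}.\tag{14}
$$
The last sum is nonnegative, and $\kappa|\partial_jU|\le37\kappa L\le1/2$.

*Walls.* Draw $\sigma\in\{+,-\}^L$ and $I_1,\dots,I_B\in[n_0]$ independently and uniformly. Define
$$
\mathcal M=\{v:\min(v_{t,+},v_{t,-})\le4W\text{ for all }t\},\qquad\mathcal P_t=\{v:v_{s,\sigma_s}>4W\text{ for all }s\le t\},
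$$
and $\mathcal E_t=\mathcal P_{t-1}\cap\{v_{t,-\sigma_t}>2W\}$. For $i\le n_0$, set
$$
g_i=\mathbf 1_{\mathcal M}\prod_{t:\ I_{\lceil t/\ell\rceil}=i}(1-\mathbf 1_{\mathcal E_t}).\tag{15}
$$
These kernels are nonincreasing in each $v_j$, hence nondecreasing in each $|Z_j|$.

*Initial value.* At $u=0$, Jensen's inequality gives $f_i\le\kappa\mathbb EU(\zeta)\le10\kappa Wq\le\Delta/2$ for a guide. For a wall, $g_i=1$ when all $V_j\le2W$, so $f_i\le2qe^{-2W}\le\Delta$. Thus $F(1,\dots,1)\le\Delta$.

#### 4.5.2 Stationary points reveal the signs

**Lemma 8.** *If $\mathcal G(\theta)\le\epsilon$, then $u_{t,\sigma_t}\ge8W$ and $u_{t,-\sigma_t}\le3W$ for all $t\in[L]$.*

*Proof.* Let $y_{i,j}=\mathbb E_{i,\theta}[Z_j^2]=1+\partial f_i/\partial u_j$, and let $y_j$ be its average over $i$. A direct computation gives $\mathcal G(\theta)=\frac12\sum_j(y_j-1-\log y_j)$. Since $\epsilon$ is small,
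$$
|y_j-1|\le3\sqrt\epsilon\qquad\text{for all }j.\tag{16}
$$

*Estimates for the walls.* We use Harris' inequality: nondecreasing functions of independent real variables are nonnegatively correlated. It gives $y_{i,j}\ge1$ for every wall $i$.

By (16), $y_{i,j}\le2n$. So there is a value $z$ of $Z$ with $g_i=1$ and $\sum_jz_j^2\le2nq$. Then $g_i=1$ whenever $|Z_j|\ge|z_j|$ for all $j$. Since $\mathbb P(|Z_j|\ge x)\ge e^{-x^2-2}$, we get $f_i(\theta)\le4n^2$.

Put $\tau=\mathbb E[Z_1^2\mathbf 1_{\{|Z_1|\ge e^W\}}]$, which is at least $\mathbb P(\zeta_1\le-W)$. As $e^W=n^{10}$, every wall satisfies
$$
q\tau\le e^{-W}\,\mathbb E[g_i(V)].\tag{17}
$$

*Estimates for the guides.* For a guide, $y_{i,j}-1=\kappa\,\mathbb E_{i,\theta}[\partial_jU(V)]$. Given the other coordinates, the posterior of $\zeta_j$ is its prior tilted by the exponential of a $\frac12$-Lipschitz function. Hence the posterior probability that $|\zeta_j|\ge W$ is at most
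$$
\mathbb E\big[e^{|\zeta_j|/2}\mathbf 1_{\{|\zeta_j|\ge W\}}\big]\big/\,\mathbb E\big[e^{-|\zeta_j|/2}\big]\le Ce^{-W/2}.
$$
So $V$ lies outside the box $\mathcal Q=\{v:\max_j|v_j-u_j|<W\}$ with posterior probability at most $Cn^{-4}\le\kappa/2$. Consequently $y_{i,j}-1\ge\kappa/2$ if $\partial_jU\ge1$ a.e. on $\mathcal Q$, and $y_{i,j}-1\le-\kappa/2$ if $\partial_jU\le-1$ a.e. on $\mathcal Q$.

At least half of the examples are guides, and $\kappa/4=4\sqrt\epsilon$. By (16), neither of the following can occur for any $j$:

- **(a)** $\partial_jU\ge1$ a.e. on $\mathcal Q$;
- **(b)** $\partial_jU\le-1$ a.e. on $\mathcal Q$, and $y_{i,j}\le1+\sqrt\epsilon/2$ for all walls $i$.

*Induction on the level.* Assume the claim for all levels $s<t$. Let $j=(t,\sigma_t)$ and $j'=(t,-\sigma_t)$.

If $u_{j'}>3W$, then $V\in\mathcal E_t$ unless some coordinate of $\zeta$ is at most $-W$. The wall which carries $\mathcal E_t$ then has $\mathbb Eg_i\le q\tau$, contradicting (17). Hence $u_{j'}\le3W$.

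Suppose now that $u_j<8W$. On $\mathcal Q$ we have $\Gamma_t=1$ and $v_j<9W$, so $\partial_jU\le-1$ by (14). We show that (b) holds, which is a contradiction. Fix a wall $i$.

*Case $u_j\ge5W$.* The kernel $g_i$ depends on $v_j$ only through $\mathbf 1_{\{v_j>4W\}}$. Let $g'$ be obtained by setting this indicator to one. Then $g'\le g_i$, $g'$ does not depend on $Z_j$, and $g'=g_i$ when $|Z_j|<e^W$. Thus
$$
\mathbb E[Z_j^2g_i]\le\mathbb Eg'+\tau\le\mathbb Eg_i+\tau,
$$
and (17) gives $y_{i,j}\le1+e^{-W}$.

*Case $u_j<5W$.* Both coordinates of level $t$ are below $6W$ on $\mathcal Q$, so $\Gamma_{t'}$ vanishes on $\mathcal Q$ for all $t'>t$. If $t<L$, then (14) and the impossibility of (a) force $u_{t+1,\pm}\le W$. Therefore the event
$$
\mathcal A=\{V_{j'}\le4W,\ V_{t+1,+}\le2W,\ V_{t+1,-}\le2W\}
$$
has probability at least $1-3e^{-W}$; the last two conditions are omitted if $t=L$.

Let $g'$ be obtained from (15) by removing the constraint of $\mathcal M$ at level $t$ and all the factors of levels $t'>t$. Then $g'$ does not depend on $Z_j$, and $g'\mathbf 1_{\mathcal A}\le g_i\le g'$. It follows that $\mathbb E[Z_j^2g_i]\le\mathbb Eg'$, while Harris' inequality gives $\mathbb Eg_i\ge\mathbb P(\mathcal A)\,\mathbb Eg'$. Hence $y_{i,j}\le(1-3e^{-W})^{-1}$.

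In both cases $y_{i,j}\le1+\sqrt\epsilon/2$, so (b) holds. This contradiction shows that $u_j\ge8W$. ∎

#### 4.5.3 The E steps

Calls to guides are answered exactly; they carry no information on $(\sigma,I)$.

For a wall $i$ and $0\le b\le B$, let $g_i^b$ be (15) with only the factors $t\le b\ell$. It depends only on $I_1,\dots,I_b$ and on the first $b$ blocks of $\ell$ signs. We have $g_i\le g_i^b$, with equality outside $\mathcal M\cap\mathcal P_{b\ell}$, and $g_i^B=g_i$.

Let $p_b(i,\theta)$ be the posterior probability of $\mathcal P_{b\ell}$ for the kernel $g_i^b$, and put $p_\star=n^{-2\nu-3}$. The E step at $(i,\theta)$ returns the exact values for the kernel $g_i^b$, where $b$ is the smallest index with $p_b(i,\theta)\le p_\star$, or $b=B$ if there is none.

We check H4. The true posterior is the posterior for $g_i^b$, conditioned on an event of probability at least $1-p_\star$. Hence $0\le f_i-\tilde f_i\le2p_\star$. Apply Lemma 7 to the kernel $g_i^b$, with $a=\theta$ and $r=1/50$. With the Cauchy–Schwarz inequality, it gives
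$$
\|\tilde s_i(\theta)-\bar s_i(\theta)\|_{\theta,*}\le\frac{\sqrt{p_\star}}{1-p_\star}\cdot100\,(1+\tilde f_i(\theta))\le n^{-\nu}(1+f_i(\theta)).
$$

#### 4.5.4 Counting the calls

Let $n_1=\lfloor n_0/2\rfloor$, and consider an algorithm making at most $Q=\lfloor Bn_1/8\rfloor\le n^2$ calls. Replace its posterior draws by draws for the kernel $g_i^b$ used in the E step. This changes the law of the run by at most $Qn^\nu p_\star\le1/n$ in total variation.

We compare this run with a game having a counter $b$, initially $0$. On a call $(i,\theta,x)$ to a wall, the game proceeds as follows.

1. While $b<B$ and $I_{b+1}=i$, increase $b$ by one.
2. Return $g_i^b(x)$. Return also the E step and the draws for the kernel $g_i^{b'}$, where $b'$ is the smallest index at most $b$ with $p_{b'}(i,\theta)\le p_\star$, or $b'=b$ if there is none.

The game never reads a sign beyond block $b$. Given its history, these signs are therefore independent and uniform.

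*The game agrees with the run.* If $b=B$ after step 1, the answers coincide. Otherwise $I_{b+1}\ne i$, so $g_i^{b+1}=g_i^b$. The answers then coincide unless $p_{b+1}(i,\theta)>p_\star$, or the point $v$ associated with $x$ lies in $\mathcal M\cap\mathcal P_{(b+1)\ell}$.

As block $b+1$ ranges over its $2^\ell$ values, the sets $\mathcal M\cap\mathcal P_{(b+1)\ell}$ are disjoint. The posterior for $g_i^b$ is carried by $\mathcal M$ and does not depend on that block. By Markov's inequality, the two exceptional events have total conditional probability at most $2^{-\ell}/p_\star+2^{-\ell}\le2n^{-3}$. The game and the run can thus be coupled so that they differ with probability at most $2/n$.

*The game is slow.* Prolong the algorithm with arbitrary calls. Let $t_b$ be the index of the call during which the counter reaches $b$, with $t_0=1$. Fix all the random seeds and condition on the past at that moment.

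As long as the counter stays at $b$, the examples queried from call $t_b$ on form a determined sequence, while $I_{b+1}$ is still uniform on $[n_0]$. Hence $t_{b+1}-t_b\ge n_1$ with conditional probability at least $1/2$; we count the gap as long if $t_b=\infty$. The number of long gaps therefore stochastically dominates a $\mathrm{Binomial}(B,1/2)$ variable. If $t_B\le Q$, this number is at most $B/8$. By Hoeffding's inequality,
$$
\mathbb P(t_B\le Q)\le e^{-B/4}\le1/10.
$$

*Conclusion.* Decode $\hat\theta$ by taking, at each level, the sign of the larger of its two coordinates. By Lemma 8, this recovers $\sigma$ whenever $\mathcal G(\hat\theta)\le\epsilon$. If the game ends with $b<B$, it recovers $\sigma$ with conditional probability at most $2^{-\ell}$. On average over $(\sigma,I)$,
$$
\mathbb P\big(\mathcal G(\hat\theta)\le\epsilon\big)\le\frac1{10}+2^{-\ell}+\frac3n\le\frac14.
$$
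The same bound holds for at least one instance. Finally, $Q\ge c_\nu n\Delta/(\sqrt\epsilon\log^2n)$. ∎
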